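# Sequential Anomaly Ranking of Individual Sequences: Minimax Regret at All Thresholds at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider anomaly detection on an arbitrary sequence of observations. Anomalies are modeled by a known reference distribution $\nu$, and nothing is assumed about the other data. A detector has level $\beta$ if, in every round, it misses an anomaly with probability at most $\beta$. For every class of acceptance regions of VC dimension $d$, we show that there is a single causal anomaly score with the following property. On every sequence of length $T$ and for every $\beta$, thresholding the score at $\beta$ gives a detector of level $\beta$ whose expected number of alarms exceeds that of the best region of level $\beta$, chosen in hindsight, by
$$O\left(\sqrt{dT}+\frac{d\log(1/\beta)}{\log(e+\log(1/\beta))}\right).$$
Capped at $T$, this is optimal up to an absolute constant for all $d$, $T$ and $\beta\le1/2$, even among detectors designed for one level. The result covers the level sets of every exponential family, with no restriction on the parameters. We also show that the threshold can be learned from a number of labels that does not depend on $d$.

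## I. Introduction

This paper asks how well anomalies can be detected in a data stream for which no statistical model is available. Observations $x_1,x_2,\ldots$ arrive one at a time. A Forecaster scores each of them in the light of its predecessors and raises an alarm when the score crosses a threshold. The stream may have been built by an adversary who knows the scoring rule.

Raginsky, Willett, Horn, Silva and Marcia [1] divided this task in two. A *filtering* step assigns likelihoods from an exponential family, with small regret under the logarithmic loss. A *hedging* step tunes the threshold from feedback, with a mistake bound in terms of the hinge loss of the best threshold for those same likelihoods. Neither guarantee compares the alarms with those of the best detector in the family. Indeed, a filter with zero logarithmic regret can raise linearly many unnecessary alarms (Example 2).

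For i.i.d. data, the appropriate benchmark is well established. One fixes a reference distribution $\nu$ and looks for the set of a given $\nu$-volume that contains the most data [2]–[4]. Varying the volume traces out the mass–volume curve, which plays the role of the ROC curve [5]. We determine how closely this entire curve can be matched on an individual sequence.

### A. Contributions

The problem presents three difficulties.

- Half-spaces have infinite Littlestone dimension, so the general theory of online classification [6], [7] gives no sublinear bound for exponential families.
- In high dimension, the interesting volumes $\beta$ are exponentially small. Covering arguments then lose a large factor $\sqrt{\log(1/\beta)}$.
- The threshold is not known in advance. Detectors designed for different volumes need not be nested, so they do not define a score.

Our results are as follows.

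*1)* One causal score has regret $O(\sqrt{dT}+d\psi(\beta))$ at all levels $\beta$ simultaneously (Theorem 1), where
$$\psi(\beta)\triangleq\frac{\log(1/\beta)}{\log(e+\log(1/\beta))}.$$
The leading term has no logarithmic factor in either $T$ or $\beta$.

*2)* Both terms are necessary, already for exponential families and a single known level (Theorem 2). The first is necessary even for i.i.d. data. Thus adversarial data cost only an additive term that does not grow with $T$, and serving all thresholds at once costs only a constant factor.

*3)* With $L$ labels, thresholding this score makes $O(\sqrt{dT}+T\sqrt{\log(2T)/L})$ more mistakes than the best region in hindsight (Theorem 3). No surrogate loss is involved.

The closest earlier problem is that of Srinivas [9], who fixes the coverage of online prediction intervals and minimizes their length. In that formulation, arbitrary sequences force a multiplicative loss. We fix the volume instead.

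VC dimension is known to govern online learning when the adversary must draw from smooth distributions [8]. It also governs learning with abstention when labeled data from a known distribution are mixed with adversarial injections [10], [11]. In Theorem 1, no observation is random and no label is seen. Simultaneous guarantees have been studied for proper losses [12] and for the coverage levels of a given score [13]. We know of no earlier result that gives the optimal dependence on the volume, or that competes with a VC class at all volumes with one score.

### B. Notation

The observation space is $\mathsf X$, and $x^t=(x_1,\ldots,x_t)$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line, and $a\lesssim b$ means $a\le Cb$. A quantity indexed by $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable for the filtration in use.

## II. Preliminaries

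### A. Rankings and regret

Fix a probability measure $\nu$ on $\mathsf X$ and a class $\mathcal H$ of measurable sets, regarded as acceptance regions.

**Definition 1.** A *ranking* is a function $f:\mathsf X\times[0,1]\to[0,1]$, measurable in $x$, such that each $f(x,\cdot)$ is the distribution function of a law on $[0,1]$ and
$$\int f(x,\beta)\,d\nu(x)\le\beta\qquad\text{for all }\beta. \tag{1}$$
A *strategy* selects a ranking $f_t$ as a function of $x^{t-1}$.

On seeing $x_t$, the Forecaster draws a score $u_t$ with distribution function $f_t(x_t,\cdot)$. At level $\beta$, an alarm is raised if $u_t>\beta$. By (1), an anomaly drawn from $\nu$ is missed with probability at most $\beta$, whatever the past.

The *regret at level $\beta$* is
$$R_T(\beta;x^T)\triangleq\sup_{A\in\mathcal H:\ \nu(A)\le\beta}\ \sum_{t=1}^T\big[1_A(x_t)-f_t(x_t,\beta)\big].$$
This is the expected number of alarms, minus the number raised by the best region of level $\beta$. The strategy may depend on $\nu$, $\mathcal H$ and $T$.

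### B. VC classes and exponential families

Throughout, $\mathcal H$ has VC dimension at most $d$, where $d\ge1$. We make the usual separability assumption that every member of $\mathcal H$ is a pointwise limit of members of a fixed countable subclass. We use two standard facts.

1. On $n\ge d$ points, $\mathcal H$ has at most $(en/d)^d$ traces [14].
2. Let $\mu$ be a measure of total mass $m$, and let $0<\rho\le m$. Then $\mathcal H$ contains a $\rho$-net for the distance $\mu(A\triangle B)$ of size at most $e(d+1)(2em/\rho)^d$ [15].

**Example 1.** Let $p_\theta(x)=\exp\{\langle\theta,\phi(x)\rangle-\Phi(\theta)\}$ with $\phi:\mathsf X\to\mathbb R^k$. Every level set $\{p_\theta\ge c\}$ with $c>0$ belongs to the class of sets $\{\langle\theta,\phi\rangle\ge c'\}$, $(\theta,c')\in\mathbb R^{k+1}$. This class has VC dimension at most $k+1$. It is separable: take rational $\theta_n$ within $n^{-2}$ of $\theta$ and rational $c'_n\in[c'-2/n,c'-1/n]$.

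**Example 2.** Let $\mathsf X=\{0,1,2,3\}$, let $\nu$ be uniform, and let $\phi(x)=x$. Suppose a fifth of the observations equal $0$ and the rest equal $2$. Their mean exceeds $3/2$, so the maximum-likelihood parameter is positive. Predicting with it gives zero logarithmic regret. Yet its level set of volume $1/4$ is $\{3\}$, which accepts nothing, whereas the level set $\{0\}$ accepts $T/5$ observations.

### C. Dominated sequences

Let $\mathsf X$ be finite, and let $\bot$ be an extra symbol that lies in no set. Consider an adapted sequence $\xi_1,\ldots,\xi_T\in\mathsf X\cup\{\bot\}$ with conditional laws $P_t$. We call it *dominated* by a nonrandom measure $\mu$ if $P_t\le\gamma_t\mu$ on $\mathsf X$, for predictable $\gamma_t\ge0$ with $\sum_t\gamma_t\le1$. For $B\subseteq\mathsf X$, put
$$N(B)=\sum_t1_B(\xi_t),\qquad Q(B)=\sum_tP_t(B),\qquad M(B)=N(B)-Q(B),$$
$$\sigma(B)=\sum_tP_t(B)\big(1-P_t(B)\big).$$
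Note that $\sigma(B)\le Q(B)\le\mu(B)$.

**Lemma 1.** *Let the sequence be dominated by $\mu$. Let $m\ge\max\{\mu(\mathsf X),d\}$, $h=\log(em/d)$ and $\tau\ge0$.*

*(a) If $0<\varepsilon\le1$, then with probability at least $1-e^{-\tau}$, all $B\in\mathcal H$ satisfy*
$$M(B)\le\varepsilon\sigma(B)+\frac C\varepsilon\Big[d\log\Big(e+\frac{m\varepsilon^2}{d}\Big)+\tau\Big]+Ch(dh+\tau).$$

*(b) If $\kappa\ge e$, then with probability at least $1-e^{-\tau}$, all $B\in\mathcal H$ satisfy*
$$N(B)\le\kappa Q(B)+\frac{Cdh}{\log\kappa}+C(\kappa d+\tau).$$

*Proof:* Appendix A. ∎

The proof combines chaining with an idea of Haghtalab, Roughgarden and Shetty [8]: along a dominated sequence, a VC class can be replaced by a finite net.

## III. Filtering: sequential ranking of an individual sequence

### A. A regret bound at all levels

**Theorem 1 (One score for all thresholds).** *For every $\nu$, $\mathcal H$ and $T$, there is a strategy such that, for all $x^T\in\mathsf X^T$ and all $\beta\in(0,1]$,*
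$$R_T(\beta;x^T)\le r_T(\beta)\triangleq C\big(\sqrt{dT}+d\psi(\beta)\big).$$

The proof is in Section III-B. We first record a consequence for scoring functions.

Let $s:\mathsf X\to\mathbb R$ have all its sets $\{s\ge c\}$ in $\mathcal H$, as the densities in Example 1 do. Its score on the volume scale is $v_s(x)=\nu\{x':s(x')\ge s(x)\}$.

**Corollary 1.** *Let $g(u)=\int1_{\{u>\beta\}}\,d\gamma(\beta)$ for a finite measure $\gamma$ on $(0,1)$. The strategy of Theorem 1, which does not depend on $g$ or $s$, satisfies*
$$\sum_t\mathbb E\,g(u_t)\le\sum_tg(v_s(x_t))+\int r_T\,d\gamma.$$
*In particular, for the area under the mass–volume curve, $g(u)=u$, the regret is $O(\sqrt{dT})$.*

*Proof:* Among the observations with $v_s(x_t)\le\beta$, if there are any, let $c$ be the smallest value of $s$. They all lie in $\{s\ge c\}$, which has volume at most $\beta$. Hence their number is at most $\sum_tf_t(x_t,\beta)+r_T(\beta)$. Integrate against $\gamma$. For the last claim, use $\int_0^1\psi\le1$ when $T\ge d$, and the trivial bound $T$ otherwise. ∎

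**Remark 1 (Earlier techniques).** For half-spaces and a single level, exponential weights over the containers of Braverman et al. [16] give regret $O(\sqrt{dT\log(2dT/\beta)})$. That route is unavailable for general VC classes, whose bracketing numbers are not bounded in terms of $d$ (see [8]). In smoothed online classification with densities at most $1/\beta$, a multiplicative factor $\sqrt{\log(1/(d\beta))}$ is unavoidable [8]. Theorem 1 shows that in anomaly detection the dependence on $\beta$ is additive.

**Remark 2 (Noise).** Suppose that, as in [1], the Forecaster sees only the outputs $z_t$ of a known memoryless channel. Apply Theorem 1 to $z^T$, with $\nu$ replaced by the law of a corrupted anomaly. The bound holds for every realization of the noise, relative to the best region for the noisy data. By Example 1, the comparison class can include all thresholded likelihood estimates of the form used in [1].

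### B. Reduction to a sampling game

Let $\mathsf X$ be finite and $T\ge d$. In the *sampling game*, an adversary chooses predictable sets $S_t$, with volumes $w_t=\nu(S_t)$. Whenever $w_t>0$, the point $x_t$ has conditional law $\nu(\cdot\mid S_t)$. Define
$$Z(A,\beta)\triangleq\sum_{t:\,w_t>\beta}\Big(1_A(x_t)-\frac\beta{w_t}\Big).$$
The following inequality is the core of the paper.

**Lemma 2.** *There is an absolute constant $C_0$ such that, for every adversary,*
$$\mathbb E\sup_{0<\beta<1}\ \sup_{A\in\mathcal H:\,\nu(A)\le\beta}\big[Z(A,\beta)-C_0d\psi(\beta)\big]\lesssim\sqrt{dT}.$$

*Proof:* Appendix B. ∎

The mechanism is as follows. A set $A$ has negative drift in proportion to the part of it that lies outside $S_t$. The territory that the sets $S_t$ have covered often has small volume, so fluctuations there are small. Territory that they have covered rarely has already accumulated enough negative drift to pay for its fluctuations.

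We also need to control the Forecaster's own fluctuations.

**Lemma 3.** *Let $w_t\in[0,1]$ be predictable, and let $u_t$ be adapted and conditionally uniform on $[0,w_t]$. Then*
$$\mathbb E\sup_{0<\beta\le1}\Big|\sum_t\big(1_{\{u_t\le\beta\}}-\min\{1,\beta/w_t\}\big)\Big|\lesssim\sqrt T.$$

*Proof:* Appendix C. ∎

*Proof of Theorem 1:* The regret never exceeds $T$, so assume $T\ge d$. Here we treat a finite $\mathsf X$ and a finite set of levels in $(0,1)$. Appendix D removes both restrictions.

We use minimax duality, in the manner of [17]. Restricted to the given levels, the strategies form a compact convex polytope. For each of the finitely many triples $(x^T,A,\beta)$ with $\nu(A)\le\beta$, the payoff
$$\sum_t\big[1_A(x_t)-f_t(x_t,\beta)\big]-C_0d\psi(\beta) \tag{2}$$
is affine in the strategy. By the minimax theorem, it suffices to fix an arbitrary law of the triple and find a strategy for which (2) has expectation $O(\sqrt{dT})$.

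Let $p_t$ be the conditional law of $x_t$ given $x^{t-1}$. List the $\nu$-null points first, and then the others in decreasing order of $p_t/\nu$. Give $x$ the score
$$\nu\{\text{points listed before }x\}+U_t\,\nu(\{x\}),$$
where $U_t$ is an independent uniform variable on $[0,1]$. Under $\nu$ this score is uniform, so it defines a ranking $f_t$. Replacing $f_t(x_t,\beta)$ by $1_{\{u_t\le\beta\}}$ does not change the expectation of (2).

Since $p_t/\nu$ decreases along the list, $p_t$ is a mixture of a law on the null points and of laws $\nu(\cdot\mid S)$, where $S$ runs over initial segments of the list. Generate $x_t$ by first drawing its mixture component $S_t$, with $w_t=0$ for the null component. Include $S_t$ in $\mathcal F_{t-1}$. This is a sampling game, and $u_t$ is conditionally uniform on $[0,w_t]$.

Finally,
$$1_A(x_t)-1_{\{u_t\le\beta\}}\le1_{\{w_t>\beta\}}\Big(1_A(x_t)-\frac\beta{w_t}\Big)+\Big(\min\Big\{1,\frac\beta{w_t}\Big\}-1_{\{u_t\le\beta\}}\Big).$$
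This is an equality if $w_t>\beta$. Otherwise $u_t\le\beta$, so the left side is at most zero and the right side is zero. Sum over $t$ and apply Lemmas 2 and 3. ∎

### C. Minimax optimality

**Theorem 2 (Lower bound).** *For all $d,T\ge1$ and $0<\beta\le1/2$, there are a finite $\mathsf X$, a measure $\nu$ and a class $\mathcal H$ of VC dimension at most $d$ such that every strategy satisfies*
$$\max_{x^T}R_T(\beta;x^T)\gtrsim\min\big\{T,\ \sqrt{dT}+d\psi(\beta)\big\}.$$
*The members of $\mathcal H$ can be taken to be level sets of an exponential family with $3d$ parameters.*

*Proof:* Appendix E. ∎

Theorems 1 and 2 determine the minimax regret up to an absolute constant, jointly in $d$, $T$ and $\beta$. The construction for the term $\sqrt{dT}$ uses i.i.d. data and embeds in any class that shatters $2d+1$ points. Consequently, at a fixed level $\beta\le1/2$, a class admits regret $o(T)$ uniformly over $\nu$ if and only if its VC dimension is finite.

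## IV. Hedging: threshold selection from limited feedback

We now attach labels to the observations and count mistakes. Let $\mathsf X$ be finite, of any size. In each round the Environment, knowing the past, chooses $y_t\in\{0,1\}$. If $y_t=1$, then $x_t$ is an anomaly, drawn afresh from $\nu$. If $y_t=0$, the Environment chooses $x_t$ freely. A mistake is a false alarm or a missed anomaly. After making its decision, the Forecaster may request $y_t$, but at most $L$ times in all.

We use the label-efficient forecaster of Cesa-Bianchi, Lugosi and Stoltz [18]; see also [19, Thm. 6.2]. Given $n$ experts with adaptively chosen losses in $[0,1]$, with probability at least $1-\delta$ it requests at most $L$ loss vectors and has regret at most $8T\sqrt{\log(4n/\delta)/L}$.

**Algorithm 1.** The experts are the thresholds $1/T,2/T,\ldots,1$. In round $t$:

1. Obtain $f_t$ from Theorem 1, and a threshold $\beta_t$ from the label-efficient forecaster.
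2. Observe $x_t$, draw $u_t$, and raise an alarm if $u_t>\beta_t$.
3. If a loss vector is requested and the budget allows, obtain $y_t$ and return
$$c_t(\beta)=(1-y_t)\big(1-f_t(x_t,\beta)\big)+y_tf_t(x_t,\beta).$$

**Theorem 3.** *Let $1\le L\le T$ and $\delta=1/(2T)$. Let $\widehat{\mathrm{err}}$ be the number of mistakes of Algorithm 1, and let $\mathrm{err}(A)$ be that of the rule that raises an alarm outside $A$. Then*
$$\mathbb E\Big[\widehat{\mathrm{err}}-\min_{A\in\mathcal H}\mathrm{err}(A)\Big]\lesssim\sqrt{dT}+T\sqrt{\frac{\log(2T)}{L}}.$$

*Proof:* Appendix F. ∎

The second term does not involve $d$. The shape of the acceptance region is learned from the unlabeled stream, and feedback is spent only on a scalar threshold.

## V. Conclusion

On every individual sequence, one causal score matches the mass–volume curve of a VC class at the i.i.d. rate, up to an additive term whose order we have determined. This gives an end-to-end guarantee for the two-step architecture of [1], once the filter is designed for ranking.

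The result is information-theoretic. On a finite space the strategy solves a linear program of size exponential in $T$, and on general spaces it is obtained by compactness. It also requires $\nu$ and $T$ to be known. Finding efficient strategies with the same guarantee for particular classes remains open.

## Appendix

### A. Proof of Lemma 1

By adding a point that lies in no set, we may assume $\mu(\mathsf X)=m$. Let $R=\lceil(31m/d)^2\rceil$, so that $m/R<d$ and $\log R\lesssim h$.

*Step 1: Small sets receive few points.* Let $\mathcal D$ consist of the differences $B\setminus B'$ of members of $\mathcal H$ that have $\mu$-mass at most $m/R$. We claim that, for integers $k\ge4d$,
$$\Pr\Big[\max_{D\in\mathcal D}N(D)\ge k\Big]\le2^{1-k}. \tag{3}$$

Put $\rho_s=1-\sum_{t\le s}\gamma_t$, and let $\Gamma\subseteq\mathsf X^k$. Given $\mathcal F_s$, the expected number of tuples $s<t_1<\cdots<t_k$ with $(\xi_{t_1},\ldots,\xi_{t_k})\in\Gamma$ is at most $\rho_s^k\mu^{\otimes k}(\Gamma)/k!$. This follows by induction on $k$. Sum over $t_1=t$, apply the hypothesis to the section of $\Gamma$ at $\xi_t$, and use the predictability of $\rho_t$ together with
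$$\sum_{t>s}\gamma_t\rho_t^{k-1}\le\rho_s^k/k.$$
Taking $\Gamma=\bigcup_{D\in\mathcal D}D^k$, we see that the probability in (3) is at most $\mu^{\otimes k}(\Gamma)/k!$.

Now draw $kR$ independent points from $\mu/m$. If the first $k$ lie in some $D\in\mathcal D$, then with conditional probability at least $1/2$, at most $2k$ of the others lie in that $D$. So, with probability at least $\mu^{\otimes k}(\Gamma)/(2m^k)$, the first $k$ indices are contained in a trace of $\mathcal D$ of size at most $3k$.

There are at most $(ekR/d)^{2d}$ traces. Under a random permutation of the sample, a given trace of size at most $3k$ contains the first $k$ indices with probability at most $(3/R)^k$. Therefore
$$\frac{\mu^{\otimes k}(\Gamma)}{k!}\le2\Big(\frac{ekR}d\Big)^{2d}\Big(\frac{3em}{kR}\Big)^k\le2\Big(\frac{3e^3m}{k\sqrt R}\Big)^k\le2^{1-k},$$
where we used $(ek/d)^d\le e^k$ and $2d\le k/2$. This proves (3).

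It follows that, outside an event of probability $e^{-\tau}/2$, all $B,B'\in\mathcal H$ with $\mu(B\triangle B')\le m/R$ satisfy
$$N(B)\le N(B')+C(d+\tau),\qquad|Q(B)-Q(B')|\le d. \tag{4}$$

*Step 2: Part (b).* For a fixed $B$, the inequality $1+(\kappa-1)p\le e^{\kappa p}$ gives
$$\mathbb E\exp\{N(B)\log\kappa-\kappa Q(B)\}\le1.$$
Apply Markov's inequality and a union bound over an $(m/R)$-net, whose log-cardinality is $O(dh)$. Then use (4) and $\log\kappa\ge1$.

*Step 3: Part (a).* Since $e^y\le1+y+y^2$ for $|y|\le1$, every fixed $B\subseteq\mathsf X$ and $0<\eta\le1$ satisfy
$$\mathbb E\exp\{\pm\eta M(B)-\eta^2\sigma(B)\}\le1. \tag{5}$$
Let $r=\min\{m,d/\varepsilon^2\}$ and $g=\log(em/r)$, so that $g\lesssim\log(e+m\varepsilon^2/d)$. Let $\pi_iB$ be the nearest point to $B$ in an $r2^{-i}$-net, for $0\le i\le i_*$. Here $i_*\lesssim h$ is the first index with $r2^{-i_*}\le m/R$. The $i$th net has log-cardinality $O(d(g+i))$, which is $O(dh)$. We allot failure probability $e^{-\tau}2^{-i-2}$ to index $i$.

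For $i=0$, use (5) with $\eta=\varepsilon$. Since $\sigma(\pi_0B)\le\sigma(B)+r$, we get
$$M(\pi_0B)\le\varepsilon\sigma(B)+C(dg+\tau)/\varepsilon.$$
For $i\ge1$, the two set differences of $\pi_iB$ and $\pi_{i-1}B$ have mass at most $3r2^{-i}$. Applying (5) to them with $\eta=\min\{1,\varepsilon2^{i/2}\}$ gives
$$M(\pi_iB)-M(\pi_{i-1}B)\lesssim2^{-i/2}\,\frac{d(g+i)+\tau}\varepsilon+dh+\tau.$$
Sum over $i$, and use (4) to pass from $\pi_{i_*}B$ to $B$. ∎

### B. Proof of Lemma 2

Put $\ell=\log(eT/d)$, $k_*=\lceil\log_2(2T/d)\rceil$ and $P_t=\nu(\cdot\mid S_t)$. Note that $k_*\lesssim\ell$, and that every fixed power of $\ell$ is $O(\sqrt{T/d})$.

*Step 1: Grouping the rounds by volume.* For each *scale* $n\ge0$, let $b=2^{-n}$. The *bands* of scale $n$ are:

- the interval $[b,1]$, which has depth $0$;
- for $1\le k\le k_*$, the $2^k$ equal half-open subintervals of $[b/2,b)$, which have depth $k$.

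Bands of depth $k_*$ are called *leaves*. The rounds of a band $I$ are those with $w_t\in I$.

Each $\beta\in(0,1)$ lies in exactly one leaf $J$. The part of $(0,1]$ to the right of $J$ is the disjoint union of a family $\mathcal I(J)$ of bands of the same scale, at most one of each depth. This family consists of $[b,1]$ and the right siblings of $J$ and of its ancestors. If $w$ lies in its member of depth $k\ge1$, then
$$0<w-\beta\le2^{-k}b. \tag{6}$$

A round with $w_t\in J$ contributes at most $2^{-k_*}\le d/T$ to $Z(A,\beta)$. For $\nu(A)\le\beta$, define the drifts
$$\delta_t=\beta/w_t-P_t(A)\ge0,\qquad\Delta_I=\sum_{t:\,w_t\in I}\delta_t.$$
Then
$$Z(A,\beta)\le d+\sum_{I\in\mathcal I(J)}\Big[\sum_{t:\,w_t\in I}\big(1_A(x_t)-P_t(A)\big)-\Delta_I\Big]. \tag{7}$$

*Step 2: Hot, warm and cold points.* Fix a band of scale $n$, and consider only its rounds. Put
$$\bar\nu=\nu/b,\qquad\lambda_t=b/w_t\le2,\qquad K=8\lceil e+\sqrt n\rceil.$$
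Then $P_t$ has density $\lambda_t1_{S_t}$ with respect to $\bar\nu$. Define the band's *clock* and the *exposure* of a point $x$ by
$$s_t=\sum_{t'<t}\lambda_{t'},\qquad q_t(x)=\sum_{t'<t}\lambda_{t'}1_{S_{t'}}(x).$$
We have $s_t\le2T$ and $\int q_t\,d\bar\nu\le T$.

For $a=d,2d,4d,\ldots$ up to $2T$, *stage $a$* consists of the rounds with $s_t\in[a,2a)$. There are $O(\ell)$ stages. Dividing $[a,2a)$ into $K$ equal intervals divides the stage into $K$ *slots*. The sum of $\lambda_t$ is at most $a+2\le3a$ over a stage, and at most $a/K+2$ over a slot.

At the first round $t$ of a stage, define $E=\{q_t>s_t/2\}$. At the first round $t$ of a slot, define $W=\{q_t>s_t/K\}$. By Markov's inequality,
$$\bar\nu(E)\le2T/a,\qquad\bar\nu(W)\le KT/a. \tag{8}$$

In a round with $s_t\ge d$, let $E_t$ and $W_t$ be the sets of the current stage and slot. Call the points of $E_t$ *hot*, those of $W_t\setminus E_t$ *warm*, and the rest *cold*. In a round with $s_t<d$, all points are cold. This classification is predictable and does not depend on $A$ or $\beta$. It splits each martingale in (7) into three parts.

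*Step 3: Drift pays for the points that are not hot.* Let $I\in\mathcal I(J)$, and put $D(x)=\sum_t\lambda_t1_{\{x\notin S_t\}}$, with the sum over the rounds of $I$. Then $D(x)\ge s_t-q_t(x)$ for every $t$. Also $\delta_t\ge\lambda_t\bar\nu(A\setminus S_t)$, and so
$$\int_AD\,d\bar\nu\le\Delta_I.$$

Fix $x$, and consider the last stage in which $x\notin E$, if there is one. Let $s\ge a$ be the clock at its first round. Then $D(x)\ge s/2$, while the exposure of $x$ through the end of that stage is at most $s/2+3a\le7D(x)$. Integrating over $A$ gives
$$\sum_{t:\,s_t\ge d}P_t(A\setminus E_t)\le7\Delta_I. \tag{9}$$

Next consider the last slot in which $x\notin W$, and let $s$ be the clock at its first round. Again $D(x)\ge s/2$. The exposure of $x$ through the end of that slot is at most
$$s/K+a/K+2\le4D(x)/K+2.$$
If there is no such slot, the exposure of $x$ while it is cold is at most $d+2$. Since $\bar\nu(A)\le1$, we obtain
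$$\sum_tP_t(A\cap\text{cold})\le4\Delta_I/K+3d. \tag{10}$$

*Step 4: The hot part.* Consider stage $a$ of a band of depth $k$. Keep the observations of this stage that are hot, and replace all other observations by $\bot$. Condition on the information available just before the first observation of the stage. The resulting sequence is dominated by $3a\bar\nu|_E$, which has mass at most $6T$ by (8). Let $M$ and $\sigma$ refer to this sequence, and put
$$v=2^{-k}a,\qquad\varepsilon=\min\{1/32,\sqrt{d/v}\},\qquad Y=\max_{A\in\mathcal H}\big[M(A)-\varepsilon\sigma(A)\big]_+.$$

Let $Y_{k,a}$ be the maximum of $Y$ over all bands of depth $k$, *of all scales*, with $Y=0$ for an empty stage. Each round adds at most $2$ to the sum of the clocks of these bands. For $k\ge1$, this is because the round belongs to at most one of them. For $k=0$, it is because $\sum_{b\le w_t}b/w_t\le2$. Hence at most $2T/a$ of these bands reach stage $a$.

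Apply Lemma 1(a) conditionally to each band that reaches the stage. The probability that its bound fails for at least one band is at most $(2T/a)e^{-\tau}$. Integrating this tail gives
$$\mathbb EY_{k,a}\lesssim\sqrt{dv}\,\log(4T/v)+d\ell^2.$$
Define
$$\Xi=\sum_{k,a}\big(Y_{k,a}+3\sqrt{d2^{-k}a}\big).$$
This sum has $O(\ell^2)$ terms. Moreover, $\sqrt{dv}\log(4T/v)\lesssim\sqrt{dT}\,(v/T)^{1/4}$, which is summable geometrically in both $k$ and $a$. Therefore
$$\mathbb E\,\Xi\lesssim\sqrt{dT}+d\ell^4\lesssim\sqrt{dT}. \tag{11}$$

It remains to bound $\sigma(A)$ when the band belongs to $\mathcal I(J)$. If $k=0$, then $P_t(A\cap E)\le\lambda_t$. If $k\ge1$, then (6) gives $1-\beta/w_t\le2^{-k}\lambda_t$, and hence
$$1-P_t(A\cap E)\le2^{-k}\lambda_t+\delta_t+P_t(A\setminus E).$$
In both cases,
$$\sigma(A)\le3v+\sum_{t\in\text{stage}}\big(\delta_t+P_t(A\setminus E)\big).$$
By (9), the last sums add up to at most $8\Delta_I$ over the stages of $I$. Now use $\varepsilon\le1/32$ and $\varepsilon v\le\sqrt{dv}$, and recall that $\mathcal I(J)$ has at most one band of each depth. The hot parts in (7) total at most
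$$\Xi+\frac14\sum_{I\in\mathcal I(J)}\Delta_I. \tag{12}$$

*Step 5: The warm and cold parts.* Put $g=\ell+\log(e+n)$. At scale $n$ we apply Lemma 1 to two kinds of sequences.

- For each slot of each band, keep only its warm observations. Conditionally on the start of the slot, they are dominated by $3a\bar\nu|_W$, of mass at most $3KT$. Apply part (a) with $\varepsilon=1/32$. Here $h\lesssim g$.
- For each leaf $J$, pool the cold observations of all the bands in $\mathcal I(J)$ into one sequence. It is dominated by $2T\bar\nu$, of mass $2^{n+1}T$. Apply part (b) with $\kappa=K/8$. Here $h\lesssim\ell+n$ and $\log\kappa\ge\frac12\log(e+n)$.

There are $O(K\ell T/d)$ applications at scale $n$. Take $\tau=Cg$ in each, with $C$ large enough that their total failure probability is at most $(d/T)(n+2)^{-2}$. Then all the applications at all scales succeed on an event $\Omega$ of probability at least $1-d/T$.

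On $\Omega$, the warm part of a slot is at most $Q(A)/32+Cdg^2$. The bands in $\mathcal I(J)$ have $O(K\ell^2)$ slots in all. By (9), the warm parts in (7) total at most
$$\frac7{32}\sum_I\Delta_I+CdKg^4. \tag{13}$$
By (10) and $M\le N$, the cold parts total at most
$$\frac12\sum_I\Delta_I+\frac{Cdn}{\log(e+n)}+CdKg. \tag{14}$$

*Step 6: Conclusion.* The coefficients of $\sum_I\Delta_I$ in (12)–(14) add up to less than $1$, so the drift in (7) absorbs these terms. By Young's inequality,
$$Kg^4\lesssim1+n^{3/4}+\ell^{12}\lesssim\frac n{\log(e+n)}+\sqrt{T/d}.$$
Also, $n/\log(e+n)\lesssim\psi(\beta)$ for $\beta\in[2^{-n-1},2^{-n})$. Thus, on $\Omega$, all admissible pairs $(A,\beta)$ satisfy
$$Z(A,\beta)\le\Xi+C\sqrt{dT}+C_0d\psi(\beta).$$
Off $\Omega$ we have $Z\le T$, which contributes at most $d$ to the expectation. The lemma now follows from (11). ∎

### C. Proof of Lemma 3

Let $G(\beta)$ be the sum in the statement. By Burkholder's form of Rosenthal's inequality [20], a martingale with increments bounded by $1$ and predictable variation $V$ has fourth moment $O(\mathbb E[V^2+V])$. A countable family $M_i$ of such martingales therefore satisfies
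$$\mathbb E\sup_i|M_i|\lesssim\Big(\mathbb E\sum_i(V_i^2+V_i)\Big)^{1/4}. \tag{15}$$

For $M_i=G(2^{-i})$ we have $V_i\le\sum_{t:\,w_t>2^{-i}}2^{-i}/w_t$, so $\sum_iV_i\le2T$. Hence $\mathbb E\sup_i|G(2^{-i})|\lesssim\sqrt T$.

Next, let $M_i$ be the increments of $G$ between consecutive points of the grid $\{2^{-i/2^k}:i\ge0\}$. The function $\min\{1,\beta/w_t\}$ is $1$-Lipschitz in $\log\beta$. Hence $V_i\le2^{-k}T$ and $\sum_iV_i\le T$. As long as $2^k\le2\sqrt T$, the bound (15) is $O(2^{-k/4}\sqrt T)$.

Sum these bounds up to the first $k$ with $2^k\ge\sqrt T$. This controls $G$ on the finest grid. Between its points, monotonicity and the Lipschitz property leave an error of at most $2^{-k}T\le\sqrt T$. ∎

### D. Theorem 1 for general spaces and all levels

Enumerate the countable subclass of $\mathcal H$ and the rational levels in $(0,1)$. The first $n$ sets generate a finite partition of $\mathsf X$. The finite case gives a strategy $f^n$ that meets the bound $r_T$ for the first $n$ sets and the first $n$ levels. Extend it to the other rational levels by using the nearest listed level below, or zero if there is none.

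A *forward convexification* of $(f^n)$ is a sequence whose $n$th term is a finite convex combination of $f^n,f^{n+1},\ldots$. Its $n$th term retains the guarantee for the first $n$ sets and levels. Forward convexification never increases a pointwise upper limit.

At round $t$, fix the observed history. The round-$t$ rankings of the current sequence are bounded in $L^2(\nu\otimes\pi)$, where $\pi$ is a probability measure charging every rational level. By weak compactness and Mazur's lemma, some forward convexification of the strategies has round-$t$ rankings that converge $\nu$-a.e. at every rational level. Replace the current sequence by it, and let $f_t$ be the pointwise upper limit of these rankings. Then $f_t$ is measurable in $x$ and nondecreasing in $\beta$. It satisfies (1) by bounded convergence.

Let $(g^n)$ be the sequence that remains after round $T$. For an enumerated set $A$ and a rational level $\beta\ge\nu(A)$,
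$$\sum_t1_A(x_t)-r_T(\beta)\le\limsup_n\sum_tg^n_t(x_t,\beta)\le\sum_tf_t(x_t,\beta).$$
By pointwise approximation, the outer inequality extends to every $A\in\mathcal H$ with $\nu(A)<\beta$.

Finally, for real $\beta<1$, redefine $f_t(x,\beta)$ as the infimum of its values at rational levels above $\beta$, and put $f_t(x,1)=1$. This is a ranking, and the regret bound follows from the continuity of $r_T$. ∎

### E. Proof of Theorem 2

We give one construction for each term and use whichever gives the larger bound. In both, the unused mass of $\nu$ is placed on an extra point that lies in no set.

*The term $\min\{T,\sqrt{dT}\}$.* Replacing $d$ by $\min\{d,T\}$, assume $d\le T$. Take $d$ pairs of points, each point of mass $\beta/d$. Let $\mathcal H$ consist of the sets containing one point from each pair. These sets have volume $\beta$, and the VC dimension is $d$.

Draw the observations independently and uniformly from the $2d$ points. By (1), $\mathbb Ef_t(x_t,\beta)\le1/2$. The best set contains $T/2+\frac12\sum_i|X_i|$ observations, where $X_i$ is the difference between the two counts in pair $i$. Since $\mathbb EX_i^2=T/d$ and $\mathbb EX_i^4\le4(T/d)^2$, Hölder's inequality gives $\mathbb E|X_i|\ge\frac12\sqrt{T/d}$. The expected regret is at least $\frac14\sqrt{dT}$.

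*The term $\min\{T,d\psi(\beta)\}$.* For $\beta>1/4$, this is at most a constant times the previous term. Otherwise, let $r\ge1$ be the largest integer with $\beta(4r)^r\le1$. Then $r\gtrsim\psi(\beta)$.

Take $d$ disjoint trees of depth $r$ in which every internal node has $4r$ children. The points of $\mathsf X$ are the non-root nodes, each of mass $\beta/(dr)$. Their total mass is at most $\beta(4r)^r\le1$. A member of $\mathcal H$ is a union of one root-to-leaf path from each tree, and has volume $\beta$. If a path contains two nodes, then every path through the deeper one contains the other. So no two nodes of one tree are shattered, and the VC dimension is at most $d$.

Place a marker at each root. In each of the first $T_0=\min\{T,\lceil dr/2\rceil\}$ rounds, choose $x_t$ uniformly among all children of marked nodes, and move the corresponding marker to $x_t$. Before each such round, more than $d/2$ markers are not yet at leaves. The candidates therefore have total mass at least $2\beta$, and (1) gives $\mathbb Ef_t(x_t,\beta)\le1/2$. In the remaining rounds, repeat $x_1$. Some member of $\mathcal H$ contains every observation, so the expected regret is at least $T_0/2$.

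*Realization by an exponential family.* Both constructions use at most $d$ trees, those in the first having depth one. Number the leaves of each tree from left to right, and give each tree a block of three coordinates. If the leaves descending from a node form the interval $[i,j]$, let $\phi$ equal $(i+j,-ij,-1)$ in that tree's block and zero elsewhere.

To select leaf $y$ of a tree, let $\theta$ equal $(y,1,y^2)$ in its block. Then $\langle\theta,\phi\rangle=(y-i)(j-y)$, which is nonnegative exactly on the path to $y$. Give the extra point the value $(0,-1,0)$ in the first block and zero elsewhere. Every member of $\mathcal H$ is now a level set $\{\langle\theta,\phi\rangle\ge0\}$. ∎

### F. Proof of Theorem 3

Assume $T\ge d$, since otherwise the bound is trivial. The conditional probability of a mistake in round $t$ is $c_t(\beta_t)$. The label-efficient guarantee therefore gives
$$\mathbb E\,\widehat{\mathrm{err}}\le\mathbb E\min_\beta\sum_tc_t(\beta)+CT\sqrt{\log(2T)/L},$$
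with the minimum over the grid of thresholds.

For $A\in\mathcal H$, let $\beta$ be the smallest grid point that is at least $\max\{\nu(A),\sqrt{d/T}\}$. Then
$$\begin{aligned}\sum_tc_t(\beta)-\mathrm{err}(A)={}&\sum_t\big[1_A(x_t)-f_t(x_t,\beta)\big]+2\sum_ty_t\big[\beta-\nu(A)\big]\\&+2\sum_ty_t\big[f_t(x_t,\beta)-\beta\big]+2\sum_ty_t\big[\nu(A)-1_A(x_t)\big].\end{aligned}$$

The first sum is $O(\sqrt{dT})$ by Theorem 1, because $\psi(\beta)\le\log\sqrt{T/d}$. The second is at most $\sqrt{dT}+1$. The terms of the third have nonpositive conditional means by (1), so its expected maximum over the grid is $O(\sqrt{T\log(2T)})$ by Azuma's inequality.

For the fourth, the sequence of anomalies is dominated by $T\nu$. Apply Lemma 1(a) to the complements of the members of $\mathcal H$, with $\varepsilon=\sqrt{d/T}$, and integrate the tail. The expected maximum over $A$ is $O(\sqrt{dT})$. Since $L\le T$, these bounds prove the theorem. ∎

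## References

[1] M. Raginsky, R. Willett, C. Horn, J. Silva, and R. Marcia, "Sequential anomaly detection in the presence of noise and limited feedback," *IEEE Trans. Inf. Theory*, vol. 58, 2012; arXiv:0911.2904.

[2] W. Polonik, "Minimum volume sets and generalized quantile processes," *Stochastic Process. Appl.*, vol. 69, 1997.

[3] C. Scott and R. Nowak, "Learning minimum volume sets," *J. Mach. Learn. Res.*, vol. 7, 2006.

[4] I. Steinwart, D. Hush, and C. Scovel, "A classification framework for anomaly detection," *J. Mach. Learn. Res.*, vol. 6, 2005.

[5] S. Clémençon and A. Thomas, "Mass volume curves and anomaly ranking," arXiv:1705.01305.

[6] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. COLT*, 2009.

[7] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev, "Adversarial laws of large numbers and optimal regret in online classification," in *Proc. STOC*, 2021.

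[8] N. Haghtalab, T. Roughgarden, and A. Shetty, "Smoothed analysis with adaptive adversaries," arXiv:2102.08446.

[9] V. Srinivas, "Online conformal prediction with efficiency guarantees," arXiv:2507.02496.

[10] S. Goel, S. Hanneke, S. Moran, and A. Shetty, "Adversarial resilience in sequential prediction via abstention," arXiv:2306.13119.

[11] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, and J. Yu, "Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections," arXiv:2611.28579.

[12] R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng, "U-calibration: Forecasting for an unknown agent," in *Proc. COLT*, 2023.

[13] T. Liu, E. Dobriban, and F. Orabona, "A black-box reduction from regret to multi-level coverage," arXiv:2611.12059.

[14] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, 1972.

[15] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.

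[16] M. Braverman, G. Kol, S. Moran, and R. Saxena, "Near optimal distributed learning of halfspaces for two parties," in *Proc. COLT*, 2021.

[17] J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," arXiv:0903.5328.

[18] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[19] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[20] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, 1973.
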